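\documentclass[conference,letterpaper]{IEEEtran}
\onecolumn
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Py}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sm}[1]{\langle #1\rangle}

\begin{document}
\title{Active Hypothesis Testing:\\ The Price of Not Knowing the Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}
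\maketitle

\begin{abstract}
An active hypothesis testing problem is studied in which the agent must select its experiments before it knows how the data will be used. The sets of hypotheses, experiments and observations are finite, and all observation distributions have full support. It is shown that the first $c^*N+o(N)$ observations of one adaptive strategy can be converted exactly, without knowledge of the true hypothesis, into the data that any other strategy would collect in $N$ steps. The constant $c^*$ is given by a single-letter formula, and no strategy has this property with fewer than $c^*N$ observations. With $M$ hypotheses, $c^*\le M$ however many experiments there are, and this bound is sharp. Open-loop strategies satisfy no such bound, even for $M=2$. If the conversion may be declared inconclusive with a probability that vanishes subexponentially, the optimal factor is given by a Chernoff-type game and is at most $M-1$.
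\end{abstract}

\section{Introduction}
An experiment selection strategy is normally designed for one inference task, and the best design changes with the task. Kartik, Nayyar and Mitra \cite{knm19} gave a clear instance of this. Once an agent with a fixed number of experiments is permitted to call its data inconclusive, both the error exponent and the choice of experiments differ from those of the forced-decision problem \cite{nav}. Other losses and constraints call for still other designs.

In this paper, we ask what it costs to collect the data first and learn the task later. We look for one strategy that, given a longer horizon, does as well in \emph{every} decision problem as the best strategy of horizon $N$ designed for that problem. No approximation is allowed, so error probabilities must be matched however small they are.

For example, suppose that one sensing agent serves several fusion centers. One center wants a forced decision. Another wants to verify a particular hypothesis and can tolerate silence. A third will run a sequential test that it has not yet chosen. Each would steer the sensor differently. Cycling through all the experiments satisfies all of them, but it multiplies the horizon by the number of experiments, which may be enormous.

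Our contributions, all for finite models with full support, are the following. We determine the optimal asymptotic factor $c^*$ by which the horizon must grow. It is attained by a single strategy that depends on neither the task nor the horizon. The data of this strategy serve as an exact simulator of the system: a user can ask for experiments one at a time, adaptively, and receives answers with exactly the right distribution. We then prove that $c^*$ is at most the number $M$ of hypotheses, and more precisely at most the dimension of the span of the log-likelihood vectors and the constant vector. The factor $M$ cannot be lowered, even if the only tasks are the verification problems of \cite{knm19}. Feedback is essential: with just two hypotheses, open-loop strategies may do essentially no better than cycling. Finally, we find the optimal factor when the simulator may declare itself inconclusive with a subexponentially vanishing probability.

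Sections \ref{prior} and \ref{notation} cover earlier work and notation. Section \ref{formulation} sets up the problem, Section \ref{main} states the results, and Section \ref{proofs} proves them. Section \ref{discussion} interprets the strategy and lists the limits of the results, and Section \ref{conc} concludes.

\subsection{Prior Work}\label{prior}
Active hypothesis testing originates with Chernoff \cite{chernoff}. Sequential formulations are treated in \cite{nav,nj}, and fixed-horizon formulations in \cite{nav,knm19,knm22,knm20}. In each of these works, the objective is fixed before the strategy is chosen. For two hypotheses, Hayashi \cite{hayashi} showed that feedback improves none of the Stein, Chernoff and Hoeffding exponents. We show that feedback can save an arbitrarily large factor when the objective is unknown.

Comparing data over all decision problems is the subject of Blackwell's theory \cite{blackwell53}, which was extended to sequential and controlled settings in \cite{greenshtein,renou}. The closest results to ours concern large samples. Mu, Pomatto, Strack and Tamuz \cite{mpst} showed that, for two hypotheses, R\'enyi divergences generically decide whether many copies of one experiment dominate as many copies of another. Farooq, Fritz, Haapasalo and Tomamichel \cite{ffht} obtained the corresponding theorem for $M$ hypotheses, using multivariate R\'enyi divergences and real algebra. See \cite{vth,haapasalo} for extensions and \cite{liliu} for comparisons under an expected-sample budget. These large-sample results compare two given experiments. Here, the dominating experiment has to be designed, and it must dominate the data of all adaptive strategies. Song \cite{song} studies a related design question, namely which experiments to make available before a context is disclosed. There, the data are collected after the disclosure.

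Our bound on $c^*$ is an analogue of the Kiefer--Wolfowitz theorem \cite{kw}. In a linear model with $d$ parameters and design vectors $x_u$, that theorem gives a distribution $\alpha$ such that $d\sum_v\alpha(v)x_vx_v^\top-x_ux_u^\top$ is positive semidefinite for every $u$. Thus one open-loop design is within a factor $d$ of all others. For general observation distributions, we find that a dimension bound survives, but only with feedback.

Our proofs borrow several ideas. We steer a vector of divergences using Blackwell's approachability argument \cite{blackwell56}. We obtain an exact kernel by inverting a nearly diagonal matrix, as in \cite[Lemma 12]{ffht}. We serve an adaptive user from stored samples, a device related to the delayed tracking in \cite{kth}. For two hypotheses, one half of our dimension bound is the classical fact that the least concave majorant of a quasiconcave function is at most twice that function \cite{bs}. We are not aware of earlier work that determines $c^*$ or bounds it independently of the number of experiments for general finite models.

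\subsection{Notation}\label{notation}
Logarithms are natural unless a base is shown, and $D(\cdot\|\cdot)$ is the Kullback--Leibler divergence. The set of distributions on a finite set $\cY$ is $\Delta\cY$. Inequalities between vectors hold coordinatewise. We write $\one$ for the all-ones vector, $e_i$ for the $i$th unit vector, and $\sm{a}=\sum_ja_j$.

A \emph{family} $P=(P_1,\dots,P_M)$ consists of $M$ distributions with the same finite support, one for each hypothesis. We write $P\succeq Q$ if one Markov kernel maps $P_j$ to $Q_j$ for every $j$. Products $P\otimes Q$ are taken hypothesis by hypothesis. An \emph{$m$-type} is the empirical distribution of $m$ observations. On an alphabet $\cY$ there are at most $(m+1)^{|\cY|}$ of them. Under $p^{\otimes m}$, the type $\sigma$ has probability between $(m+1)^{-|\cY|}e^{-mD(\sigma\|p)}$ and $e^{-mD(\sigma\|p)}$ \cite[Ch.~11]{ct}.

\section{Problem Formulation}\label{formulation}
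We use the model of \cite{knm19}. The true hypothesis $H$ lies in $\cH=\{1,\dots,M\}$, where $M\ge2$. At time $n$, the agent chooses an experiment $U_n$ from a finite set $\cU$ and sees an observation $Y_n$ in a finite set $\cY$. Given the past, $H=j$ and $U_n=u$, the observation has distribution $p_j^u$. We write $p^u=(p_1^u,\dots,p_M^u)$.

An \emph{experiment selection strategy} $g$ chooses $U_n$, possibly at random, from the past experiments and observations. The \emph{record} at time $T$ is $(U_{1:T},Y_{1:T})$, and $P^{g,T}$ is the family of its distributions. The agent may also keep private random variables. Their conditional law given the record does not depend on $H$, so they can be added to the record at no cost.

An \emph{inference strategy} maps the record, possibly at random, to a decision. In \cite{knm19}, the decision $\hat H$ is either a hypothesis or the inconclusive symbol $\varnothing$. For a prior with full support, its performance is measured by
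\[
\psi(i)=\Py[\hat H\ne i\mid H=i],\qquad \phi(i)=\Py[\hat H=i\mid H\ne i].
\]
We allow any finite set of decisions and any loss. By Blackwell's theorem \cite{blackwell53}, $P\succeq Q$ if and only if the optimal Bayes risk under $P$ is at most that under $Q$ in every such problem. A strategy that is ready for every objective is therefore a solution of
\begin{equation}\tag{P}\label{prob}
\min_{T,\,g}\ T\qquad\text{subject to}\qquad P^{g,T}\succeq P^{g',N}\ \text{ for every strategy } g'.
\end{equation}
Let $T^*(N)$ be the value of this problem. In \eqref{prob}, the kernel may depend on $g'$. Our construction achieves the following stronger property, in which $g'$ need never be revealed.

\begin{definition}
A \emph{simulator} is a randomized procedure that reads the agent's record and answers a user's queries $u\in\cU$ one at a time. It does not know $H$ and cannot influence the agent. It is \emph{exact} if, given $H=j$ and all earlier queries and answers, the answer to a query $u$ has distribution $p_j^u$.
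\end{definition}

We also consider the relaxation suggested by the inconclusive declaration.

\begin{definition}
An \emph{$\epsilon$-simulator for $N$ queries} may declare $\varnothing$ at any time up to the end of the session. For every user strategy $g'$ and under every hypothesis $j$, it must satisfy two conditions. The probability of $\varnothing$ is at most $\epsilon$. The probability that the session ends without $\varnothing$ and with a given user record $\iota$ is at most $P_j^{g',N}(\iota)$. Let $T^*(N,\epsilon)$ be the least horizon at which some strategy admits an $\epsilon$-simulator.
\end{definition}

If a test is run on an $\epsilon$-simulator, none of its probabilities $\phi(i)$ increases, and each $\psi(i)$ increases by at most $\epsilon$.

\section{Main Results}\label{main}
The following two assumptions are in force throughout.

\begin{assumption}[Full support]\label{a1}
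We have $p_j^u(y)>0$ for all $j$, $u$ and $y$.
\end{assumption}

\begin{assumption}[Identifiability]\label{a2}
For all $i\ne j$, there is at least one experiment $u$ with $p_i^u\ne p_j^u$.
\end{assumption}

The second assumption costs nothing, since hypotheses that no experiment separates can be merged.

For a family $P$ and a distribution $\sigma$ on its support, let $d_P(\sigma)\in\R_+^M$ have coordinates $D(\sigma\|P_j)$. For $a\in\R^M$ with $\sm a>0$, define
\begin{equation}\label{hdef}
h_P(a):=\min_\sigma\ a\cdot d_P(\sigma)=-\sm a\log\sum_z\prod_{j}P_j(z)^{a_j/\sm a},
\end{equation}
and put $h_P(0)=0$. The minimum is attained by $\sigma$ proportional to $\prod_jP_j^{a_j/\sm a}$. We abbreviate $d_{p^u}$ and $h_{p^u}$ to $d_u$ and $h_u$. Let
\[
\cA_0:=\R_+^M,\qquad \cA_i:=\{a:\ \sm a>0,\ a_j\le0\text{ for all }j\ne i\},\quad i\in\cH .
\]
On these sets, $|h_P|$ is the multivariate R\'enyi divergence of \cite{mpst,ffht}, up to normalization. Define
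\begin{align}
\Lambda(a)&:=\max_u|h_u(a)|, && a\in\cA_0\cup\cA_1\cup\dots\cup\cA_M,\\
\bar\Lambda(b)&:=\max\Big\{\sum_uh_u(b^u):\ b^u\in\cA_0,\ \sum_ub^u=b\Big\}, && b\in\cA_0 .
\end{align}
The function $\bar\Lambda$ is the least concave majorant of $\Lambda$ on $\cA_0$.

\begin{definition}
The \emph{price} $c^*$ of the model is the smallest $c$ such that
\begin{align}
\bar\Lambda(b)&\le c\,\Lambda(b) &&\text{for all } b\in\cA_0,\label{c0}\\
\Lambda(a)+\bar\Lambda(b)&\le c\,\Lambda(a-b) &&\text{for all } i\in\cH,\ a\in\cA_i,\ b\in\cA_0\text{ with }\sm b<\sm a.\label{c1}
\end{align}
\end{definition}

In \eqref{c1}, the vector $a-b$ belongs to $\cA_i$. We have $c^*\ge1$ because $\bar\Lambda(\one)\ge\Lambda(\one)>0$. Theorem \ref{dim}(a) shows that $c^*$ is finite.

\begin{theorem}[Lower bound]\label{lower}
Let $N\ge1$. If $P^{g,T}\succeq(p^u)^{\otimes N}$ for every $u\in\cU$, then $T\ge c^*N$. In particular, $T^*(N)\ge c^*N$.
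\end{theorem}

\begin{theorem}[Upper bound]\label{upper}
There are a strategy $g^*$, an exact simulator and a deterministic function $T(N)=c^*N+o(N)$ with the following property. For every $N$, the simulator answers the first $N$ queries of any user from the record of $g^*$ at time $T(N)$.
\end{theorem}

Together, the two theorems give
\[
\lim_{N\to\infty}\frac{T^*(N)}{N}=c^* .
\]
Running a test as a user of the simulator gives the following consequence.

\begin{corollary}
For every test with horizon $N$, there is an inference strategy for $g^*$ with horizon $T(N)$ whose decision has the same distribution under every hypothesis. In particular, all the probabilities $\psi(i)$ and $\phi(i)$ are the same. A sequential test that stops after a random number $S$ of experiments is reproduced exactly after at most $T(S)$ experiments of $g^*$.
\end{corollary}

Next, let $W\subseteq\R^M$ be the linear span of $\one$ and the vectors $(\log p_j^u(y))_{j\in\cH}$, for $u\in\cU$ and $y\in\cY$. Let $r=\dim W$.

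\begin{theorem}[Dimension bound]\label{dim}
\leavevmode
\begin{enumerate}[label=\alph*)]
\item For every model, $c^*\le r\le M$.
\item For every $M\ge2$ and $\delta>0$, there is a model with $M$ hypotheses and $c^*\ge M-\delta$. More strongly, suppose that in this model a strategy with horizon $T$ can match, for each $i$ separately, every pair $(\psi(i),\phi(i))$ that is achievable with horizon $N$. Then $T\ge(M-\delta)N-M\log_2(2M)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The dimension $r$ can be much smaller than $M$. Suppose that any subset of $d$ components may be anomalous, so that $M=2^d$, and that each experiment probes one component with one of arbitrarily many sensors. Each log-likelihood is then an affine function of the indicator of one component. Hence $c^*\le d+1$.
\end{remark}

A strategy is \emph{open-loop} if its experiments are chosen, possibly at random, before any observation is made. Cycling shows that $|\cU|N$ open-loop experiments are always enough in \eqref{prob}.

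\begin{theorem}[Feedback is necessary]\label{openloop}
For every $K\ge2$ and $\delta>0$, there is a model with two hypotheses and $K$ experiments in which every open-loop strategy that is feasible in \eqref{prob} has $T\ge(K-\delta)N$. In the same model, $c^*\le2$.
\end{theorem}

Finally, let $\bar D_{ij}=\max_uD(p_i^u\|p_j^u)$ and define
\begin{equation}\label{cempty}
\frac1{c^\varnothing}:=\min_{i\in\cH}\ \max_{\alpha\in\Delta\cU}\ \min_{j\ne i}\ \sum_u\alpha(u)\frac{D(p_i^u\|p_j^u)}{\bar D_{ij}} .
\end{equation}
Without the denominators $\bar D_{ij}$, the right side is the misclassification exponent found in \cite{knm19}.

\begin{theorem}[Inconclusive simulation]\label{inconc}
If $\epsilon_N\to0$ and $\log\epsilon_N=o(N)$, then $T^*(N,\epsilon_N)/N\to c^\varnothing$. Moreover, $c^\varnothing\le M-1$, and for every $M$ there is a model with equality.
\end{theorem}

\section{Proof of Main Results}\label{proofs}

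\subsection{Supporting Lemmas}
The first lemma collects standard properties of $h_P$.

\begin{lemma}\label{basic}
Let $P$ and $Q$ be families.
\begin{enumerate}[label=\alph*)]
\item The function $h_P$ is positively homogeneous and superadditive, and $h_{P\otimes Q}=h_P+h_Q$. It is nonnegative on $\cA_0$ and nonpositive on $\cA_1,\dots,\cA_M$.
\item If $P\succeq Q$, then $|h_P|\ge|h_Q|$ on $\cA_0,\dots,\cA_M$.
\item For every strategy $g$, we have $|h_{P^{g,T}}|\le T\Lambda$ on $\cA_0,\dots,\cA_M$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{hdef}, $h_P$ is a minimum of linear functions, and it is additive over products. Its sign on $\cA_0$ follows from $d_P\ge0$. Its sign on $\cA_i$ follows by taking $\sigma=P_i$. This proves (a).

For the rest, normalize $\sm a=1$. The function $x\mapsto\prod_jx_j^{a_j}$ on the positive orthant is homogeneous of degree one. It is concave for $a\in\cA_0$ and convex for $a\in\cA_i$. A kernel splits outcomes proportionally and then merges them. Splitting does not change the sum in \eqref{hdef}. Merging cannot decrease it in the concave case and cannot increase it in the convex case. This proves (b).

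In the sum \eqref{hdef} for $P^{g,T}$, the selection probabilities of $g$ appear with total exponent one. Summing out the last experiment and observation, and repeating, shows that the sum lies between $e^{-T\max_uh_u(a)}$ and $e^{-T\min_uh_u(a)}$. This proves (c).
\end{proof}

\begin{lemma}\label{dual}
For every $b\in\cA_0$,
\[
\bar\Lambda(b)=\min_{(\sigma_u)_{u\in\cU}}\ \sum_jb_j\max_uD(\sigma_u\|p_j^u).
\]
\end{lemma}
\begin{proof}
Consider $\sum_ub^u\cdot d_u(\sigma_u)$, where $b^u\ge0$ and $\sum_ub^u=b$. This function is linear in $(b^u)$ and continuous and convex in $(\sigma_u)$, and both domains are compact and convex. Its max-min is the left side and its min-max is the right side. The minimax theorem applies.
\end{proof}

The next lemma turns estimates of exponents into an exact kernel. Condition (A) says that no outcome is too ambiguous. Condition (B) says that every strength of evidence in the target can be supplied.

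\begin{lemma}\label{assembly}
Let $q$ be a family with pairwise distinct members. Write $d=d_q$, with coordinates $d_j$. For a sequence of real numbers $n\to\infty$, let $s$ be a family on a set $\Omega$ with $|\Omega|=e^{o(n)}$, both depending on $n$. Suppose that the following hold, with uniform $o(n)$ terms.
\begin{enumerate}[label=(\Alph*)]
\item For every $\omega\in\Omega$, there is a distribution $\tau_\omega$ such that $s_j(\omega)\le e^{-nd_j(\tau_\omega)+o(n)}$ for all $j$.
\item For every distribution $\tau$ and every $i$, there is an $\omega\in\Omega$ such that $s_j(\omega)\le e^{-nd_j(\tau)+o(n)}$ for all $j$, and $s_i(\omega)\ge e^{-nd_i(\tau)-o(n)}$.
\end{enumerate}
Then, for every $\theta\in(0,1)$, we have $s\succeq q^{\otimes\lfloor\theta n\rfloor}$ for all large $n$.
\end{lemma}
\begin{proof}
Let $L=\lfloor\theta n\rfloor$. Given its type, a sample from $q_j^{\otimes L}$ is uniform on the type class for every $j$. It is therefore enough to produce the type. The probabilities of an $L$-type $\tau$ form a vector $t(\tau)\in\R^M$ with
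\[
t_j(\tau)=e^{-\theta nd_j(\tau)+o(n)} .
\]
We must cut each vector $s(\omega)=(s_j(\omega))_j$ into nonnegative multiples of itself and send the pieces to types, so that each $\tau$ receives exactly $t(\tau)$.

By uniform continuity of $d$, we may take $\tau_\omega$ to be an $L$-type. We call it the \emph{home} of $\omega$. We write $v\ll w$ if $v\le e^{-\zeta n}w$ for all large $n$, where $\zeta>0$ does not depend on any index. Let $\cN_i=\{\tau:d_i(\tau)\le\kappa\}$. As $\kappa\to0$, this set shrinks to $q_i$, and $d_j(q_i)>0$ for $j\ne i$. So we can fix $\kappa>0$ such that the sets $\cN_i$ are disjoint and
\begin{equation}\label{near}
\min_{\cN_i}d_j>\theta\max_{\cN_i}d_j\qquad\text{for all }j\ne i .
\end{equation}
For each $L$-type $\tau$ and each $i$, we now construct a vector $v^{\tau,i}$ with
\begin{equation}\label{supply}
v_i^{\tau,i}=t_i(\tau),\qquad v_j^{\tau,i}\ll t_j(\tau)\quad\text{for }j\ne i .
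\end{equation}

\emph{Step 1: pairs with $\tau\notin\cN_i$.} Put $\tau'=\theta'\tau+(1-\theta')q_i$, where $\theta'<\theta$ is a constant close to $\theta$. The function $d_i$ is convex and vanishes at $q_i$. The function $d_j-d_i$ is affine and bounded. Hence, if $\theta'$ is close enough to $\theta$,
\begin{align}
d_i(\tau')&\le\theta d_i(\tau)-(\theta-\theta')\kappa,\label{m1}\\
(d_j-d_i)(\tau')&\ge\theta\,(d_j-d_i)(\tau)+\tfrac12(1-\theta)\,d_j(q_i),\qquad j\ne i.\label{m2}
\end{align}
Let $\omega=\omega(\tau,i)$ be given by (B) for $(\tau',i)$, and set
\[
v^{\tau,i}=\frac{t_i(\tau)}{s_i(\omega)}\,s(\omega).
\]
By \eqref{m2}, $s_j(\omega)/s_i(\omega)\ll t_j(\tau)/t_i(\tau)$, which gives \eqref{supply}. By \eqref{m1}, $t_i(\tau)/s_i(\omega)\ll1$. Since (A) implies $s(\omega)\le e^{o(n)}t(\tau_\omega)$, we also have
\begin{equation}\label{home}
v^{\tau,i}\ll t(\tau_\omega).
\end{equation}
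Cut the piece $2v^{\tau,i}$ from $s(\omega)$ and hold it in reserve. There are polynomially many pairs $(\tau,i)$, so every outcome loses a fraction $o(1)$ in total.

\emph{Step 2: pairs with $\tau\in\cN_i$.} Merge what remains of all outcomes with home in $\cN_i$ into a \emph{pool} $w^i\in\R^M$. Every other outcome has $s_i(\omega)\le e^{-n\kappa+o(n)}$, so $w_i^i\to1$. For $j\ne i$, condition (A) and \eqref{near} give $w^i_j\ll t_j(\tau)$ for every type $\tau\in\cN_i$. In particular, $w^i\to e_i$. For these types, set $v^{\tau,i}=t_i(\tau)\,w^i/w_i^i$. Then \eqref{supply} holds again.

\emph{Step 3: the other outcomes.} If $\tau_\omega$ lies in no $\cN_i$, then $d(\tau_\omega)\ge\kappa\one$, and (A) gives $s(\omega)\ll t(\tau_\omega)$. Send what remains of each such outcome to its home.

\emph{Step 4: solving for the amounts.} Introduce one unknown $x_{\tau,i}$ for each pair, and send $x_{\tau,i}v^{\tau,i}$ to $\tau$. For the pairs of Step 1, send the unused reserve $(2-x_{\tau,i})v^{\tau,i}$ to the home of $\omega(\tau,i)$. We require that coordinate $j$ of the total received by $\tau$ equal $t_j(\tau)$. After division by $t_j(\tau)$, these requirements form a square system
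\[
x+Ex=\one-z .
\]
By \eqref{supply}, \eqref{home} and Step 3, each entry of $E$ and $z$ is a sum of $e^{o(n)}$ exponentially small terms. The system has polynomial size. So for large $n$ it has a solution with $\|x-\one\|_\infty=o(1)$. In particular $0\le x_{\tau,i}\le2$, and all pieces are nonnegative.

It remains to check that each pool is used exactly once. Let $\xi_iw^i$ be the total drawn from pool $i$. Everything outside the pools has been sent exactly once, so
\[
\one=\sum_\tau t(\tau)=\Big(\one-\sum_iw^i\Big)+\sum_i\xi_iw^i .
\]
The vectors $w^i$ are linearly independent for large $n$, because $w^i\to e_i$. Thus $\xi_i=1$ for every $i$, and the pieces define a Markov kernel.
\end{proof}

\subsection{Sub-problem: One Round for All Experiments}\label{sub}
We now construct one finite-horizon strategy whose record dominates many repetitions of any single experiment. The simulator in Theorem \ref{upper} will be assembled from such rounds.

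\begin{lemma}\label{round}
For every $\delta>0$, there are integers $T,L\ge1$ with $T\le(c^*+\delta)L$ and a strategy $g$ such that $P^{g,T}\succeq(p^u)^{\otimes L}$ for every $u\in\cU$.
\end{lemma}

The members of $p^u$ need not be distinct, so we first pad the targets. Fix an integer $k\ge1$ and put
\[
q^u=(p^u)^{\otimes k}\otimes\bigotimes_{v\in\cU}p^v,\qquad c=(k+|\cU|)\,c^* .
\]
By Assumption \ref{a2}, the members of each $q^u$ are distinct. Define $\Lambda_q$ and $\bar\Lambda_q$ from the families $q^u$ in the same way as $\Lambda$ and $\bar\Lambda$ are defined from the $p^u$. By Lemma \ref{basic}(a), $\Lambda_q\le(k+|\cU|)\Lambda$ and $\bar\Lambda_q\le(k+|\cU|)\bar\Lambda$. Therefore
\begin{equation}\label{padded}
\bar\Lambda_q(b)\le c\,\Lambda(b),\qquad\Lambda_q(a)+\bar\Lambda_q(b)\le c\,\Lambda(a-b)
\end{equation}
on the domains of \eqref{c0} and \eqref{c1}. Define
\begin{align*}
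\cC&=\{x\in\R^M:\ \text{for every $u$, there is a $\tau$ with }cx\ge d_{q^u}(\tau)\},\\
\cK&=\operatorname{conv}\{d_u(\sigma):\ u\in\cU,\ \sigma\in\Delta\cY\}.
\end{align*}
The set $\cK$ is compact. The set $\cC$ is closed and convex, and $\cC+\R_+^M=\cC\subseteq\R_+^M$. Let $\Gamma$ bound all coordinates of all the vectors $d_u(\sigma)$ and $d_{q^u}(\tau)/c$. Lemma \ref{dual}, applied to the families $q^u$, gives
\begin{equation}\label{support}
\min_{x\in\cC}b\cdot x=\bar\Lambda_q(b)/c,\qquad b\in\cA_0,
\end{equation}
and shows that the minimum is attained in $[0,\Gamma]^M$.

\begin{lemma}\label{geometry}
Let $z=d_{q^u}(\tau)/c$ for some $u$ and $\tau$, and let $i\in\cH$. There are $y\in\cK$ and $\beta\in[0,\Gamma]$ such that $x=y+\beta\one$ satisfies
\[
x\in\cC,\qquad x\ge z,\qquad x_i=z_i .
\]
\end{lemma}
\begin{proof}
For $y\in\cK$, let $\beta(y)=z_i-y_i\le\Gamma$ and $x(y)=y+\beta(y)\one$. Suppose that no $y$ works. Then the compact convex set $\{(\beta(y),x(y)-z,x(y)):y\in\cK\}$ is disjoint from the closed convex set $\R_+\times\R_+^M\times\cC$. By strict separation and \eqref{support}, there are $\mu\ge0$ and $\nu,b\in\R_+^M$ such that
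\[
\mu\beta(y)+\nu\cdot(x(y)-z)+b\cdot x(y)<\bar\Lambda_q(b)/c\qquad\text{for all }y\in\cK .
\]
By compactness, we may assume that $\mu>0$. Put $a=(\mu+\sm\nu+\sm b)e_i-\nu$. Then $a\in\cA_i$ and $\sm a>\sm b$, and the left side equals $a\cdot z-(a-b)\cdot y$. Now
\[
a\cdot z\ge h_{q^u}(a)/c\ge-\Lambda_q(a)/c,\qquad\min_{y\in\cK}\,(a-b)\cdot y=\min_vh_v(a-b)=-\Lambda(a-b).
\]
It follows that $c\Lambda(a-b)<\Lambda_q(a)+\bar\Lambda_q(b)$, which contradicts \eqref{padded}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{round}]
The strategy has horizon $T=m^2$ and works in $m$ blocks of length $m$. It keeps a vector $X_l\in\R_+^M$. Let $\cC_0=\R_+^M$ and $\cC_l=l\,\cC$ for $l\ge1$, so that $\cC_l+\cC=\cC_{l+1}$. Let $\Delta_l$ be the Euclidean distance from $X_l$ to $\cC_l$.
\begin{enumerate}
\item Draw an integer $G\in\{0,\dots,\lceil\Gamma m\rceil\}$ with probability proportional to $e^{-mG}$. Set $X_0=G\one$.
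\item Before block $l$, if $\Delta_{l-1}\le\sqrt m$, choose an experiment $V_l$ uniformly from $\cU$. Otherwise, let $X_{l-1}+b$ be the point of $\cC_{l-1}$ nearest to $X_{l-1}$, and choose $V_l$ to maximize $h_u(b)$. Here $b\ge0$, because $\cC_{l-1}+\R_+^M=\cC_{l-1}$.
\item Perform $V_l$ for $m$ steps. Let $\sigma_l$ be the type of the observations, and set $X_l=X_{l-1}+d_{V_l}(\sigma_l)$.
\end{enumerate}
Let $s$ be the family of distributions of $\omega=(G,V_1,\sigma_1,\dots,V_m,\sigma_m)$, so that $P^{g,T}\succeq s$. There are $e^{O(m\log m)}$ possible values of $\omega$. The probability of $G$ lies between $e^{-mG}/2$ and $e^{-mG}$. Each possible choice of $V_l$ has conditional probability at least $1/|\cU|$. With the estimates for types, every possible $\omega$ therefore satisfies
\begin{equation}\label{account}
s_j(\omega)=\exp\big(-mX_{m,j}+O(m\log m)\big),\qquad j\in\cH .
\end{equation}
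We verify the conditions of Lemma \ref{assembly} for each target $q^u$, with $n=m^2/c$.

\emph{Condition (A).} Let $B=\Gamma\sqrt M$. For any $w\in\cC\cap[0,\Gamma]^M$, we have $\|d_{V_l}(\sigma_l)-w\|\le B$. So if $V_l$ is chosen uniformly, then $\Delta_l\le\sqrt m+B$. Otherwise, let $w$ attain the minimum in \eqref{support} for the vector $b$ of step 2. Whatever $\sigma_l$ is, \eqref{padded} gives
\[
b\cdot d_{V_l}(\sigma_l)\ge h_{V_l}(b)=\Lambda(b)\ge\bar\Lambda_q(b)/c=b\cdot w .
\]
Since $X_{l-1}+b+w\in\cC_l$ and $\|b\|=\Delta_{l-1}$,
\[
\Delta_l^2\le\|d_{V_l}(\sigma_l)-w-b\|^2\le\Delta_{l-1}^2+B^2 .
\]
As $\Delta_0=0$, induction gives $\Delta_m^2\le(\sqrt m+B)^2+mB^2$ for every $\omega$. By the definition of $\cC$, for each $u$ there is thus a $\tau$ with
\[
mX_m\ge n\,d_{q^u}(\tau)-O(m^{3/2})\one .
\]
Together with \eqref{account}, this is (A).

\emph{Condition (B).} Given $u$, $\tau$ and $i$, take $y$, $\beta$ and $x$ from Lemma \ref{geometry}. By Carath\'eodory's theorem,
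\[
y=\sum_{\ell=0}^M\pi_\ell\,d_{v_\ell}(\sigma^\ell)
\]
for a probability vector $\pi$. Round each $\sigma^\ell$ to an $m$-type. This changes $d_{v_\ell}(\sigma^\ell)$ by $O(m^{-1}\log m)$. Assign an index $\ell$ to each block, always taking the one that is furthest behind its share. After $l$ blocks, index $\ell$ has then been used $l\pi_\ell+O(1)$ times.

Consider the outcome $\omega$ that has $G=\lceil\beta m\rceil$ and, in each block, the experiment and the rounded type of the assigned index. Along it,
\[
X_l=G\one+ly+O(\log m)\ge lx-O(\log m)\one,\qquad0\le l\le m,
\]
with constants that depend only on the model and on $k$. Since $x\in\cC$, we get $\Delta_l=O(\log m)\le\sqrt m$ for large $m$. So the strategy chooses uniformly in every block, and $\omega$ is a possible outcome. Finally, $X_m=mx+O(\log m)$, where $cx\ge d_{q^u}(\tau)$ with equality in coordinate $i$. Together with \eqref{account}, this is (B).

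Fix $\theta\in(0,1)$. For large $m$, Lemma \ref{assembly} gives, for every $u$,
\[
P^{g,T}\succeq(q^u)^{\otimes\lfloor\theta n\rfloor}\succeq(p^u)^{\otimes L},\qquad L=k\lfloor\theta m^2/c\rfloor .
\]
As $m\to\infty$, the ratio $T/L$ tends to $(1+|\cU|/k)\,c^*/\theta$. This is less than $c^*+\delta$ if $k$ is large and $\theta$ is close to one.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
Write $h=h_{P^{g,T}}$. By Lemma \ref{basic}(a) and (b), $|h|\ge N\Lambda$ on each of $\cA_0,\dots,\cA_M$. If $b=\sum_ub^u$ with $b^u\ge0$, superadditivity gives
\[
h(b)\ge\sum_uh(b^u)\ge N\sum_uh_u(b^u).
\]
Hence $h(b)\ge N\bar\Lambda(b)$, and Lemma \ref{basic}(c) yields $T\Lambda(b)\ge N\bar\Lambda(b)$.

Now let $a$ and $b$ be as in \eqref{c1}. Superadditivity gives $h(a)\ge h(a-b)+h(b)$, so
\[
T\Lambda(a-b)\ge-h(a-b)\ge-h(a)+h(b)\ge N\Lambda(a)+N\bar\Lambda(b).
\]
Thus $c=T/N$ satisfies \eqref{c0} and \eqref{c1}. \qed

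\subsection{Proof of Theorem \ref{upper}}
\subsubsection{Experiment selection strategy}
By Lemma \ref{round} and Theorem \ref{lower}, there is a sequence of round designs with lengths $T_\ell$ and \emph{capacities} $L_\ell$ such that $T_\ell/L_\ell\to c^*$. The strategy $g^*$ runs $\ell L_{\ell+1}$ independent rounds of design $\ell$, for $\ell=1,2,\dots$ in turn.

Let $\mathsf L(R)$ be the total capacity of the first $R$ rounds. Each round of design $\ell+1$ is preceded by a total capacity of at least $\ell L_{\ell+1}$. Hence the largest capacity among the first $R$ rounds is $o(\mathsf L(R))$. The total length of these rounds is $(c^*+o(1))\mathsf L(R)$.

\subsubsection{Simulator}
The simulator keeps a buffer for each experiment. On a query $u$, it removes the next entry from buffer $u$ and returns it. If that buffer is empty, it first opens the earliest unopened round. It applies the kernel of Lemma \ref{round} for $u$ to this round and fills the buffer with the output.

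Condition on $H=j$ and on the queries and answers so far. We claim that the unopened rounds and all the unread entries are independent, that the rounds have their original laws, and that each unread entry of buffer $u$ has law $p_j^u$. This is true initially. A new query depends only on the conditioned variables and on the user's own randomness, so it preserves the claim. Opening a round produces independent entries with law $p_j^u$, and revealing one entry does not affect the others. The claim follows by induction, and the simulator is exact.

Suppose that $R$ rounds have been opened after $N$ queries. All but at most $|\cU|$ of them have been read completely. Hence $\mathsf L(R)\le N+o(\mathsf L(R))$, where the last term depends only on $R$. Let $T(N)$ be the total length of the first $R$ rounds for the largest $R$ that satisfies this inequality. Then $T(N)\le c^*N+o(N)$, and Theorem \ref{lower} gives $T(N)\ge c^*N$. \qed

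\subsection{Proof of Theorem \ref{dim}}
\emph{Part (a).} Let $V\subseteq\R^M$ be a subspace, and let $f_u(b)=\min_{x\in S_u}b\cdot x$ for compact sets $S_u\subseteq V\cap\R_+^M$. We claim that if $b=\sum_ub^u$ with $b^u\ge0$, then
\begin{equation}\label{cara}
\sum_uf_u(b^u)\le\dim(V)\max_uf_u(b).
\end{equation}
To see this, maximize $\sum_ut_uf_u(b^u)$ over $t\ge0$, subject to $\sum_ut_ub^u$ having the same orthogonal projection on $V$ as $b$. This linear program has $\dim(V)$ equality constraints, and the all-ones vector is feasible. Each $f_u$ is homogeneous, is monotone on $\R_+^M$, and depends only on the projection on $V$. So every feasible $t$ satisfies
\[
t_uf_u(b^u)\le f_u\Big(\sum_vt_vb^v\Big)=f_u(b).
\]
The program is therefore bounded, and it has an optimal solution with at most $\dim(V)$ nonzero entries. This proves \eqref{cara}.

Every vector $d_u(\sigma)$ lies in $W$. Taking $V=W$ and $f_u=h_u$ in \eqref{cara} gives $\bar\Lambda\le r\Lambda$.

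Next, let $a\in\cA_i$ and $b$ be as in \eqref{c1}, and put $x^u=d_u(p_i^u)$. These vectors lie in $V=W\cap\{x:x_i=0\}$, which has dimension $r-1$ because $\one\in W$. Since $h_u(b^u)\le b^u\cdot x^u$, inequality \eqref{cara} with $S_u=\{x^u\}$ gives
\[
\bar\Lambda(b)\le(r-1)\max_ub\cdot x^u .
\]
As $a\cdot x^u\le0$, we have $b\cdot x^u\le-(a-b)\cdot x^u\le-h_u(a-b)\le\Lambda(a-b)$. Also, $h_u(a)\ge h_u(a-b)+h_u(b)\ge h_u(a-b)$, so $\Lambda(a)\le\Lambda(a-b)$. Adding these bounds gives \eqref{c1} with $c=r$.

\emph{Part (b).} Take $\cU=\cH$ and $\cY=\{0,1\}$. Let $p_j^u(1)$ equal $1/2$ if $u=j$, and $\eta<1/2$ otherwise. This is a search for one anomalous component.

Fix $\zeta\in(0,1/2)$, and let $\mathsf h$ be the binary entropy in bits. Consider the test that performs experiment $i$ for $N$ steps and declares $i$ if it sees at least $\zeta N$ ones. It achieves
\begin{equation}\label{bench}
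\psi(i)\le2^{-N(1-\mathsf h(\zeta))},\qquad\phi(i)\le2^N\eta^{\zeta N}.
\end{equation}
Choose $\eta$ so small that $2^{M+1}\eta^\zeta\le1/(2M)$.

Suppose that a strategy with horizon $T$ achieves \eqref{bench} for each $i$, with an inference strategy that may depend on $i$. We may assume that $T\le MN$. Let $\mathbb Q$ be the law of the record when every observation is forced to be zero, and let $T_u$ count the uses of experiment $u$. For some $i$, the event $F=\{T_i\le T/M\}$ has $\mathbb Q[F]\ge1/M$.

Under hypothesis $j$, an all-zero record has probability $2^{-T_j}(1-\eta)^{T-T_j}\ge2^{-T}$ times its probability under $\mathbb Q$. Hence
\[
\mathbb Q[\hat H=i]\le2^T\phi(i)\le(2^{M+1}\eta^\zeta)^N\le\frac1{2M}.
\]
So $\mathbb Q[F,\ \hat H\ne i]\ge1/(2M)$, and
\[
\psi(i)\ge\frac1{2M}\,2^{-T/M}(1-\eta)^T .
\]
Comparing this with \eqref{bench} gives
\[
T\ge\frac{M(1-\mathsf h(\zeta))}{1-M\log_2(1-\eta)}\,N-M\log_2(2M).
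\]
The coefficient of $N$ exceeds $M-\delta$ if $\zeta$ and then $\eta$ are small enough. By Theorem \ref{upper}, it follows that $c^*\ge M-\delta$. \qed

\subsection{Proof of Theorem \ref{openloop}}
Let $\cU=\{1,\dots,K\}$ and let $\xi$ be large. With probability $1-\xi^{-u}$, experiment $u$ returns an erasure. Otherwise it reports one of the two hypotheses, and the odds that the report is correct are $e^{\ell_u}$ to one, where $\ell_u=\xi^{2u}$. For $b=(1-t,t)$ with $0\le t\le1$, a direct calculation gives
\[
h_u(b)=-\log\Big(1-\xi^{-u}\,\frac{(1-e^{-t\ell_u})(1-e^{-(1-t)\ell_u})}{1+e^{-\ell_u}}\Big).
\]
Let $b^k$ correspond to $t=1/\ell_k$. For large $\xi$, we have $h_k(b^k)\ge\xi^{-k}/2$. For $u\ne k$,
\[
h_u(b^k)\le2\xi^{-u}\min\{1,\xi^{2u-2k}\}\le2\xi^{-k-1}\le\frac4\xi\,h_k(b^k).
\]
For an open-loop strategy $g$, the counts $T_u$ do not depend on the observations. By Jensen's inequality,
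\[
h_{P^{g,T}}(b^k)=-\log\E\exp\Big(-\sum_uT_uh_u(b^k)\Big)\le\Big(\E T_k+\frac{4T}{\xi}\Big)h_k(b^k).
\]
If $g$ is feasible in \eqref{prob}, the left side is at least $Nh_k(b^k)$ by Lemma \ref{basic}. Hence $N\le\E T_k+4T/\xi$. Summing over $k$ gives $KN\le T(1+4K/\xi)$, and we take $\xi$ large. The bound $c^*\le2$ follows from Theorem \ref{dim}(a). \qed

\subsection{Proof of Theorem \ref{inconc}}
\emph{Lower bound.} Consider a strategy with horizon $T$ that admits an $\epsilon_N$-simulator. Fix $i$, and let $\alpha(u)$ be the expected fraction of time spent on $u$ under hypothesis $i$.

For $j\ne i$, let the user repeat an experiment that attains $\bar D_{ij}$. For a small $\eta>0$, let $F$ be the event that the session ends without $\varnothing$ and that the user's log-likelihood ratio of $i$ to $j$ is at least $N(\bar D_{ij}-\eta)$. By the definition of an $\epsilon$-simulator, $F$ has probability at most $e^{-N(\bar D_{ij}-\eta)}$ under $j$. By the same definition and the law of large numbers, it has probability $1-o(1)$ under $i$. The chain rule and data processing give
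\[
T\sum_u\alpha(u)D(p_i^u\|p_j^u)=D(P_i^{g,T}\|P_j^{g,T})\ge(1-o(1))N(\bar D_{ij}-\eta)-\log2 .
\]
This holds for all $j\ne i$, all $i$ and all small $\eta$. Hence $\liminf T/N\ge c^\varnothing$.

\emph{Upper bound.} We explore and then verify, as in \cite{chernoff,knm19}. Fix $\eta>0$, and let $\alpha^i$ attain the maximum in \eqref{cempty} for hypothesis $i$. First perform each experiment $\lceil\eta N\rceil$ times, and let $i$ be the maximum likelihood estimate. Then perform each experiment $u$ a further $\lceil(1+3\eta)c^\varnothing N\alpha^i(u)\rceil$ times. \emph{Accept} $i$ if the second-stage log-likelihood ratio of $i$ to $j$ is at least $(1+2\eta)N\bar D_{ij}$ for every $j\ne i$.

By Hoeffding's inequality, the true hypothesis is accepted except with exponentially small probability. Under $j\ne i$, hypothesis $i$ is accepted with probability at most $e^{-(1+2\eta)N\bar D_{ij}}$.

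Let $\zeta_N=M\exp(-\eta N\min_{i\ne j}\bar D_{ij})$. If nothing is accepted, the simulator declares $\varnothing$. If $i$ is accepted, it declares $\varnothing$ with probability $\zeta_N$, and otherwise answers each query $u$ from $p_i^u$. At the end, it also declares $\varnothing$ if the log-likelihood ratio of $i$ to $j$ in the user's record exceeds $(1+\eta)N\bar D_{ij}$ for some $j\ne i$.

By Azuma's inequality, the total probability of $\varnothing$ is exponentially small, uniformly over users. It is therefore below $\epsilon_N$ for large $N$. Under hypothesis $j$, the probability of ending conclusively with the user record $\iota$ is at most
\[
(1-\zeta_N)P_j^{g',N}(\iota)+\sum_{i\ne j}e^{-(1+2\eta)N\bar D_{ij}}\,e^{(1+\eta)N\bar D_{ij}}P_j^{g',N}(\iota)\le P_j^{g',N}(\iota).
\]
So this is an $\epsilon_N$-simulator. Its horizon is $((1+3\eta)c^\varnothing+\eta|\cU|)N+O(1)$, and $\eta$ is arbitrary.

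\emph{Worst case.} For each $j\ne i$, put mass $1/(M-1)$ on an experiment that attains $\bar D_{ij}$. This shows that $c^\varnothing\le M-1$. For equality, take $M-1$ identical components and one experiment that probes each. Hypothesis $j<M$ says that only component $j$ is anomalous, and hypothesis $M$ says that none is. For $i=M$, the ratio in \eqref{cempty} is one if $u=j$ and zero otherwise, so the max-min equals $1/(M-1)$. \qed

\section{Discussion on Strategy Design}\label{discussion}
The strategies of \cite{chernoff,knm19} find the likely hypothesis and then verify it. Theorem \ref{inconc} shows that this pattern remains optimal for an unknown objective, provided that a subexponentially small probability of an inconclusive outcome is acceptable. The only change is that each alternative is weighted by $1/\bar D_{ij}$. Atypical observations can simply be declared inconclusive.

For exact simulation, the agent must also respond correctly to atypical observations. By \eqref{account}, the vector $X_l$ tracks the negative log-likelihood of the data under each hypothesis. When it strays from $\cC_l$, the direction $b$ identifies a R\'enyi divergence in which the data are falling short, and the agent performs the experiment that is best for that divergence. This is where \eqref{c0} is used. When no divergence is falling short, the agent experiments at random. This random play, together with the variable $G$, produces the rare and very decisive records that some user may need. This is where \eqref{c1} is used.

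The results have limits. The upper bounds are asymptotic, and the $o(N)$ term depends on the model. We make no claim that the simulator is computationally efficient. The example in Theorem \ref{openloop} uses large log-likelihood ratios, so the gap between open-loop and adaptive strategies may be smaller for weak signals. Finally, when several users read the same record, each sees exactly the right distribution, but their answers need not be independent of one another.

\section{Conclusions}\label{conc}
For finite active hypothesis testing models with full support, we determined the asymptotic cost of selecting experiments without knowing the objective. One adaptive strategy reproduces every other strategy exactly, and the optimal factor in the horizon is the constant $c^*$ defined by \eqref{c0} and \eqref{c1}. This factor is at most the number of hypotheses. The bound is sharp, and open-loop strategies cannot achieve any bound that depends only on the number of hypotheses. An inconclusive declaration with subexponentially vanishing probability lowers the worst-case factor from $M$ to $M-1$. Finding the order of the $o(N)$ term, and a simple stationary rule with a comparable guarantee, remain open.

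\begin{thebibliography}{99}
\bibitem{knm19} D. Kartik, A. Nayyar, and U. Mitra, ``Active hypothesis testing: Beyond Chernoff-Stein,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2019, pp. 897--901.
\bibitem{nav} S. Nitinawarat, G. K. Atia, and V. V. Veeravalli, ``Controlled sensing for multihypothesis testing,'' \emph{IEEE Trans. Autom. Control}, vol. 58, no. 10, pp. 2451--2464, 2013.
\bibitem{chernoff} H. Chernoff, ``Sequential design of experiments,'' \emph{Ann. Math. Statist.}, vol. 30, no. 3, pp. 755--770, 1959.
\bibitem{nj} M. Naghshvar and T. Javidi, ``Active sequential hypothesis testing,'' \emph{Ann. Statist.}, vol. 41, no. 6, pp. 2703--2738, 2013.
\bibitem{knm22} D. Kartik, A. Nayyar, and U. Mitra, ``Fixed-horizon active hypothesis testing,'' \emph{IEEE Trans. Autom. Control}, vol. 67, no. 4, 2022.
\bibitem{knm20} D. Kartik, A. Nayyar, and U. Mitra, ``Testing for anomalies: Active strategies and non-asymptotic analysis,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2020, pp. 1277--1282.
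\bibitem{hayashi} M. Hayashi, ``Discrimination of two channels by adaptive methods and its application to quantum system,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 8, pp. 3807--3820, 2009.
\bibitem{blackwell53} D. Blackwell, ``Equivalent comparisons of experiments,'' \emph{Ann. Math. Statist.}, vol. 24, no. 2, pp. 265--272, 1953.
\bibitem{greenshtein} E. Greenshtein, ``Comparison of sequential experiments,'' \emph{Ann. Statist.}, vol. 24, no. 1, pp. 436--448, 1996.
\bibitem{renou} L. Renou and X. Venel, ``Comparing experiments in discounted problems,'' arXiv:2405.16458, 2024.
\bibitem{mpst} X. Mu, L. Pomatto, P. Strack, and O. Tamuz, ``From Blackwell dominance in large samples to R\'enyi divergences and back again,'' \emph{Econometrica}, vol. 89, no. 1, pp. 475--506, 2021.
\bibitem{ffht} M. U. Farooq, T. Fritz, E. Haapasalo, and M. Tomamichel, ``Matrix majorization in large samples,'' \emph{IEEE Trans. Inf. Theory}, vol. 70, no. 5, 2024; arXiv:2301.07353.
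\bibitem{vth} F. Verhagen, M. Tomamichel, and E. Haapasalo, ``Matrix majorization in large samples with varying support restrictions,'' arXiv:2407.16581, 2024.
\bibitem{haapasalo} E. Haapasalo, ``Multivariate majorization of continuous statistical experiments,'' arXiv:2606.31296, 2026.
\bibitem{liliu} Z. Li and T. Liu, ``Ranking experiments under sequential sampling,'' arXiv:2608.19897, 2026.
\bibitem{song} X. Song, ``Pre-disclosure experiment menus: Oracle-relative risk and joint sample--menu asymptotics,'' arXiv:2608.22905, 2026.
\bibitem{kw} J. Kiefer and J. Wolfowitz, ``The equivalence of two extremum problems,'' \emph{Canad. J. Math.}, vol. 12, pp. 363--366, 1960.
\bibitem{blackwell56} D. Blackwell, ``An analog of the minimax theorem for vector payoffs,'' \emph{Pacific J. Math.}, vol. 6, no. 1, pp. 1--8, 1956.
\bibitem{kth} J. Komiyama, T. Tsuchiya, and J. Honda, ``Minimax optimal algorithms for fixed-budget best arm identification,'' in \emph{Adv. Neural Inf. Process. Syst.}, vol. 35, 2022.
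\bibitem{bs} C. Bennett and R. Sharpley, \emph{Interpolation of Operators}. Academic Press, 1988.
\bibitem{ct} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\end{thebibliography}

\end{document}
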